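\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear]{natbib}
\usepackage[breaklinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\GTE}{\mathrm{GTE}}
\newcommand{\hG}{\widehat{\mathrm{GTE}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\allowdisplaybreaks

\begin{document}
\title{The Direction, Size and Correction of Feedback-Loop Bias\\ in Seller-Side Experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pacing algorithms make the sellers on a two-sided platform interfere with one another during an A/B test. In a deterministic fluid model, \citet{zhu} proved that counterfactual interleaving underestimates certain uniformly beneficial treatments. This paper determines by how much. If the treatment raises every seller's outcome rate at every state and exposure is a monotone Lipschitz function of the states, the experiment recovers in expectation at least a fraction $e^{-\Lambda}$ of the effect, where $\Lambda$ is the total gain of the feedback loop. This constant is optimal. For rank-based allocation and a smooth pacing function shared by the sellers, we characterize the ranking changes that interleaving underestimates in every market, and the boosts that the naive design overestimates in every market. The latter case was previously left undecided. Finally, for smooth dynamics with an approximately known Jacobian, we give an estimator whose bias is at most proportional to the error in that Jacobian.
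\end{abstract}

\section{Introduction}

Marketplaces, advertising systems and video services all answer a user's request with a ranked list of sellers. When a new feature acts on sellers, or is judged by seller metrics, the platform tests it by randomizing sellers. Treated and control sellers then compete for the same positions. The counterfactual interleaving design \citep{hathuc,nandy} deals with this competition by ranking all sellers twice, once with each algorithm, and placing every seller according to the ranking of its own group.

Pacing defeats this remedy. A pacing algorithm lowers the score of a seller that has consumed much of its budget or inventory, and both rankings read the same consumption records. \citet{zhu} modeled this loop. Their Theorems 1--3 state that the usual estimator of the global treatment effect (GTE) satisfies
\begin{equation}\label{eq:old}
\E[\hG]\le \GTE .
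\end{equation}
The inequality holds under both designs for a uniform improvement of item performance, and under interleaving for a common upward rescaling of the scores. It is proved assuming that ties occur only finitely often.

Several questions remain. Inequality \eqref{eq:old} gives no upper bound on the effect and no way to correct the estimate. It leaves undecided the naive design for ranking changes, and it does not say whether interleaving also underestimates other ranking changes. Moreover, the assumption on ties is restrictive, because pacing pushes the leading scores together and can keep them tied. We address these questions in the same deterministic model, in which position conflicts are ignored. Our contributions are as follows.

\begin{enumerate}
\item \emph{Size of the bias.} For uniformly beneficial treatments and monotone Lipschitz dynamics, we strengthen \eqref{eq:old} for interleaving to
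\[
\E[\hG]\le\GTE\le\E[\widehat U]\le e^{\Lambda}\,\E[\hG].
\]
Here $\Lambda$ is the total gain of the loop, and $\widehat U$ is computed from the same experiment and the gain bounds. The result holds for every number of sellers, treatment probability and effect size, and each inequality is attained (Theorem~\ref{thm:size}).

\item \emph{Persistent ties.} Without continuity or any condition on ties, we construct solutions on which a uniformly beneficial treatment of any seller helps all sellers under interleaving (Theorem~\ref{thm:order}). For performance changes and common score shifts, these solutions are unique under rank-based allocation and smooth, strictly decreasing pacing. Every positive table of outcomes with this monotonicity arises in some market with auxiliary sellers (Proposition~\ref{prop:universal}).

\item \emph{Exact conditions for ranking changes.} Consider rank-based allocation, with smooth, strictly decreasing pacing functions shared by the sellers. The naive design overestimates a boost in every market if and only if the extra consumption that the boost permits is nondecreasing in consumption and time (Theorem~\ref{thm:naive}). Interleaving underestimates a change in every market if and only if the change amounts to lowering the reserve. Every state-dependent change receives the wrong sign in some market (Theorem~\ref{thm:ci}).

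\item \emph{Correcting the bias.} For smooth dynamics under interleaving, we reweight each seller's own trajectory using an approximate Jacobian supplied by the platform. The bias is at most proportional to the Jacobian error times the size of the treatment. With bounded rates and Jacobians, the variance is $O(1/N)$ for $N$ sellers (Theorem~\ref{thm:debias}).
\end{enumerate}

Section~\ref{sec:lit} discusses earlier work, and Section~\ref{sec:designs} describes the two designs. Section~\ref{sec:model} contains the model and the results. Section~\ref{sec:examples} works out two markets, and Section~\ref{sec:conclusion} concludes. Proofs are in Appendix~\ref{app}.

\section{Related Literature}\label{sec:lit}

\subsection{Interference in Experiments}

The closest work is \citet{zhu}, from which we take the model and the plan of comparing experimental and global trajectories. Counterfactual interleaving is due to \citet{hathuc} and \citet{nandy}, and \citet{wangba} refine its handling of conflicts. \citet{cheng} study the validity and power of interleaved assortments for independent users. \citet{liu} avoid budget interference by splitting budgets, which is a different design.

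Monotonicity has been used before to sign a bias. \citet{pouget} use it to compare cluster designs. \citet{johari} show that customer randomization overestimates a uniformly positive treatment in an inventory model, by placing the experimental state between the two global states. Theorem~\ref{thm:order} is of the same kind, while Theorems~\ref{thm:size}--\ref{thm:ci} supply magnitudes and converses for the pacing model.

The idea of correcting an experiment with sensitivities of the system is also known. \citet{munro} combine direct effects with price elasticities in a large static market. \citet{bright} use shadow prices, \citet{farias} use differences of $Q$-values, and \citet{liao} debias experiments on first-price pacing equilibria. Theorem~\ref{thm:debias} applies this idea to the transient dynamics of a finite market in which each seller stays in one group. Its weights come from a separate adjoint equation for each seller, with that seller removed.

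\subsection{Feedback Loops in Pacing Systems}

\citet{balseiro} and \citet{afiouni} give conditions under which pacing dynamics converge in repeated auctions. We compare trajectories on a finite horizon and do not need convergence. Our tools are classical: the Kamke--M\"uller comparison argument for cooperative systems \citep[see][]{smith}, the solution concept of \citet{filippov} for discontinuous equations, and adjoint equations.

\section{Seller-Side Experiments}\label{sec:designs}

Each of $N$ sellers is treated independently with probability $p\in(0,1)$. We write $Z$ for the random assignment and $z\in\{0,1\}^N$ for a fixed one. The group of seller $i$ is $E_i=T$ if $z_i=1$ and $E_i=C$ otherwise.

\textbf{Naive seller-side experiments.} Every seller is scored by the algorithm of its own group, and these scores enter a single ranking.

\textbf{Counterfactual interleaving design.} Ranking T scores all sellers by the treatment algorithm, and Ranking C scores all sellers by the control algorithm. Seller $i$ receives the exposure that Ranking $E_i$ gives it. Like \citet{zhu}, we ignore conflicts between the two lists. If the treatment leaves the scoring unchanged, the two designs coincide.

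\section{A Model for the Bias Induced by Feedback Loops}\label{sec:model}

\subsection{Recommendation System Pipeline}

The state $S_i(t)\ge0$ is the cumulative outcome of seller $i$ at time $t\in[0,H]$, with $S_i(0)=0$. In group $E$, the pacing algorithm turns a state $s_i$ into a paced score $b_i=\psi_i^E(s_i,t)$. An exposure rule turns the vector $b$ into exposures $x_i(t,b)\in[0,1]$. A unit of exposure yields the outcome $e_i^E(t)\ge0$, the item performance. All these functions are Borel, and the performances are bounded. Write $\psi^E(s,t)=(\psi^E_j(s_j,t))_j$ and
\[
F_i^E(t,s)=e_i^E(t)\,x_i\big(t,\psi^E(s,t)\big).
\]
The two designs follow the dynamics
\begin{align}
\text{interleaving:}\quad&\dot S_i=F^z_i(t,S):=F_i^{E_i}(t,S),\label{eq:ci}\\
\text{naive:}\quad&\dot S_i=e_i^{E_i}(t)\,x_i\big(t,(\psi_j^{E_j}(S_j,t))_j\big).\label{eq:naive}
\end{align}

\begin{assumption}\label{a:mono}
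Each $\psi_i^E$ is nonincreasing in the state. Each $x_i$ is nondecreasing in $b_i$ and nonincreasing in $b_j$ for $j\ne i$.
\end{assumption}

The model of \citet{zhu} is the case $\psi_i^E(s,t)=\Psi^E(s,\hat e_i^E(t))$ and $x_i=\mathbb I\{f_i\ge0\}$, where $\hat e_i^E$ is a predicted score and $f_i$ is a threshold function.

A \emph{sorting rule} has offsets $u_i(t)$ and position weights $1\ge w_1(t)\ge\dots\ge w_N(t)\ge0$. It orders the sellers by the scores $r_i=u_i(t)+b_i$, breaking ties by index. The seller in position $k$ receives $w_k(t)$ if its score is nonnegative, and nothing otherwise. Thus the reserve is normalized to zero. A \emph{top-$k$ rule} has $k$ weights equal to one and the others zero. Its threshold function $f_i$ is $r_i$ minus the larger of zero and the $k$-th highest rival score. A \emph{Lipschitz rule} is Lipschitz in $b$, uniformly in $t$. An example is the logit rule, which averages a sorting rule over heterogeneous users. We call the pacing \emph{regular} if every $\psi_i^E$ is $C^2$ on $[0,\infty)\times[0,H]$ with $\partial_s\psi_i^E<0$.

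When ties persist, the equations may have no ordinary solution (Section~\ref{sec:examples}), and tied sellers must share exposure. We therefore use Filippov solutions. A \emph{solution} of $\dot S=F(t,S)$ is a Lipschitz path starting at $\zero$ such that, for almost every $t$,
\begin{equation}\label{eq:fil}
\dot S(t)\in\bigcap_{\varepsilon>0}\ \bigcap_{\mathcal N\text{ null}}\overline{\mathrm{co}}\;F\big(t,B_\varepsilon(S(t))\setminus\mathcal N\big).
\end{equation}
The balls are taken in $[0,\infty)^N$. Where $F(t,\cdot)$ is continuous, this is the usual equation.

Let $S^z$ be the solution under assignment $z$, and put $W_i=Z_i/p-(1-Z_i)/(1-p)$. The effect and its estimator at time $t$ are
\[
\GTE(t)=\frac1N\sum_i\big(S_i^{\one}(t)-S_i^{\zero}(t)\big),\qquad
\hG(t)=\frac1N\sum_iW_iS_i^Z(t).
\]
We omit the argument when $t=H$. By independence,
\begin{equation}\label{eq:ht}
D(t):=\E[\hG(t)]=\frac1N\sum_i\E\Big[S_i^{(1,Z_{-i})}(t)-S_i^{(0,Z_{-i})}(t)\Big].
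\end{equation}
Vector inequalities are coordinatewise. The words ``underestimate'' and ``overestimate'' refer to expectations and allow equality.

\subsection{Testing Uniform Improvements}

This subsection concerns \eqref{eq:ci}. It therefore covers the naive design as well when only item performance is tested.

\begin{assumption}\label{a:unif}
$F^T(t,s)\ge F^C(t,s)$ for all $t$ and $s$.
\end{assumption}

Both treatments analyzed by \citet{zhu} satisfy this assumption: $e^T\ge e^C$ with unchanged scores, and $\Psi^T=\alpha\Psi^C$ with $\alpha>1$ under their Assumption 4. Under a sorting rule, the second treatment amounts to dividing a nonnegative reserve by $\alpha$. In our notation, $\psi_i^T=\psi_i^C+c(t)$ with $c\ge0$.

\begin{theorem}\label{thm:order}
Under Assumptions~\ref{a:mono} and~\ref{a:unif}, the system \eqref{eq:ci} has solutions $S^z$, one for each $z$, such that
\[
S^z(t)\le S^{z'}(t)\qquad\text{for all }z\le z'\text{ and }t\in[0,H].
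\]
For these solutions, $0\le\E[\hG]\le\GTE$.
\end{theorem}

\begin{proposition}\label{prop:unique}
Let Assumption~\ref{a:mono} hold and fix $z$. The solution of \eqref{eq:ci} is unique in each of the following cases.
\begin{enumerate}
\item[(a)] $F^C$ and $F^T$ are locally Lipschitz in $s$, uniformly in $t$.
\item[(b)] The rule is a sorting rule, the pacing is regular, and $\psi_i^T=\psi_i^C+c(t)$ for all $i$.
\item[(c)] The rule is a top-$k$ rule, all $u_i$ and $\psi_i^E$ are continuous, and $\psi_i^T=\psi_i^C+c(t)$ with $c\ge0$. Moreover, along some solution, the threshold functions of both rankings vanish only finitely often.
\end{enumerate}
\end{proposition}

By (c), Theorem~\ref{thm:order} contains Theorems 1--3 of \citet{zhu} for top-$k$ rules with continuous data. Case (b) allows arbitrary ties and merely measurable performances and offsets. If a system has several solutions, the theorem concerns those constructed in its proof.

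We also drop their requirement that $\sum_{i\in\mathcal I}f_i$ be nondecreasing in $r_j$ for $j\in\mathcal I$. That requirement fails for the top-1 threshold functions with three sellers: if $r_1>r_2>r_3>0$, then $f_1+f_2+f_3=r_3-r_1$.

Once auxiliary sellers are allowed, the model implies nothing about positive final outcomes beyond the ordering in Theorem~\ref{thm:order}.

\begin{proposition}\label{prop:universal}
Let $Y:\{0,1\}^n\to(0,\infty)^n$ be nondecreasing, and let $0<\varepsilon<\min_iY_i(\zero)$. There is a top-1 market with $2n$ sellers, one regular pacing function for all sellers and both groups, and $e^T\ge e^C$, such that for every $z$
\[
S_i^z(H)=Y_i(z_1,\dots,z_n)\quad(i\le n),\qquad S_i^z(H)\le\varepsilon\quad(i>n).
\]
\end{proposition}

A bound on the size of the bias must therefore involve the strength of the feedback.

\begin{assumption}\label{a:gain}
$F^C$ and $F^T$ are locally Lipschitz in $s$, uniformly in $t$. There are bounded measurable functions $\kappa\ge0$ and $\gamma\ge-\kappa$ such that, for both groups $E$ and all $S^{\zero}(t)\le s\le s'\le S^{\one}(t)$,
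\begin{align}
F_i^E(t,s')-F_i^E(t,s)&\ge-\kappa(t)(s_i'-s_i)\quad\text{for every }i,\label{eq:kappa}\\
\sum_i\big[F_i^E(t,s')-F_i^E(t,s)\big]&\le\gamma(t)\sum_i(s_i'-s_i).\label{eq:gamma}
\end{align}
\end{assumption}

Here $\kappa$ bounds the speed at which pacing cancels a seller's lead, and $\gamma$ bounds what the market gains from the resulting reallocation. Suppose that total exposure is nondecreasing in every score, and that the performances within each group are positive and differ by a factor of at most $\mu$ at each time. Raising $s_j$ by $h$ then releases at most $\kappa h/e_j^E$ units of exposure to the other sellers. Hence \eqref{eq:kappa} implies \eqref{eq:gamma} with $\gamma=(\mu-1)\kappa$. In particular, we may take $\gamma=0$ when the state counts exposures.

Define the total gain and an upper estimator by
\[
\Lambda=\int_0^H(\kappa+\gamma)\,dt,\qquad
\widehat U=\hG+\int_0^H\big(\kappa(t)+\gamma(t)\big)\,e^{\int_t^H\gamma}\;\hG(t)\,dt .
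\]

\begin{theorem}\label{thm:size}
Under Assumptions~\ref{a:mono}--\ref{a:gain}, the design \eqref{eq:ci} satisfies
\begin{equation}\label{eq:chain}
\E[\hG]\le\GTE\le\E[\widehat U]\le e^{\Lambda}\,\E[\hG].
\end{equation}
These bounds are sharp already for $N=2$ and $\gamma=0$. Take any bounded measurable $\kappa\ge0$ and any Lipschitz curve $D$ with $D(0)=0$ and $\dot D+\kappa D\ge0$. Then every number in
\[
\Big[D(H),\ D(H)+\int_0^H\kappa D\,dt\Big]
\]
is the GTE of a market that satisfies the assumptions and has $\E[\hG(t)]=D(t)$ for all $t$. In particular, for every $\Lambda\ge0$ some such market has $\GTE=e^\Lambda\E[\hG]>0$.
\end{theorem}

To see why the correction has this form, follow an extra sale made by a treated seller. Pacing takes exposure back at a rate of at most $\kappa$ and passes some of it to rivals. Those rivals are treated with the same probability as anyone else, so their gains cancel in the comparison of groups. Integrating the observed gap against $\kappa$ bounds what has disappeared in this way.

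\subsection{Testing the Ranking Algorithm}

In this subsection $e^T=e^C$, Assumption~\ref{a:mono} holds, and the pacing is regular. When the pair $(\psi^C,\psi^T)$ is shared by all sellers, a \emph{market} for it is any choice of $N$, a sorting rule and performances.

\subsubsection{Naive seller-side experiments}

Call the treatment a \emph{boost} if for all $i,s,t$ there is a number $a_i(s,t)\ge0$ such that
\begin{equation}\label{eq:allow}
\psi_i^T\big(s+a_i(s,t),t\big)=\psi_i^C(s,t).
\end{equation}
This holds whenever $\psi_i^T\ge\psi_i^C$ and $\psi_i^T\to-\infty$ as $s\to\infty$. The \emph{allowance} $a_i$ is the extra consumption that brings a treated seller's score down to its control value. For fixed $z$, the system \eqref{eq:naive} is an instance of \eqref{eq:ci} with identical groups. It thus has a unique solution under a sorting or Lipschitz rule.

\begin{theorem}\label{thm:naive}
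Consider a boost with regular pacing, tested by the naive design \eqref{eq:naive}.
\begin{enumerate}
\item[(a)] Suppose every $a_i$ is nondecreasing in $s$ and in $t$. Under any sorting or Lipschitz rule, $S_i^z(t)$ is nonincreasing in $z_j$ for $j\neq i$, and $\E[\hG]\ge\GTE$.
\item[(b)] Suppose the pacing functions are shared and the allowance fails to be nondecreasing in $s$ or in $t$. Then some top-1 market with two sellers has $\E[\hG]<\GTE$.
\end{enumerate}
\end{theorem}

If the score is a function of the remaining budget and time, a budget increase has a constant allowance. If $\psi^E=\phi(s-\rho^Et)$, a faster target speed has the allowance $(\rho^T-\rho^C)t$. The naive design overestimates both, however strong the damping is.

Next take scores $\lambda(s)\hat e_i(t)$ with positive predictions and a positive reserve. Let $\lambda>0$ be $C^2$, with $\lambda'<0$ and $\lambda(\infty)=0$, and let the treatment multiply the scores by $\alpha>1$. Taking logarithms gives $\psi^C=\log\lambda$ and $\psi^T=\psi^C+\log\alpha$. By \eqref{eq:allow}, $1+a'(s)=(\log\lambda)'(s)/(\log\lambda)'(s+a(s))$. If $\log\lambda$ is convex, the two designs therefore bracket the effect in every market:
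\[
\E[\hG_{\rm interleaving}]\le\GTE\le\E[\hG_{\rm naive}].
\]
If $\log\lambda$ is strictly concave, the second inequality fails in some market.

\subsubsection{Counterfactual interleaving design}

\citet{zhu} adopt a common rescaling of the scores to simplify their exposition. The next theorem shows that a condition of this kind is necessary.

\begin{theorem}\label{thm:ci}
Let $\psi^C,\psi^T$ be regular and shared by all sellers, and put $\Delta=\psi^T-\psi^C$. The design \eqref{eq:ci} satisfies $\E[\hG]\le\GTE$ in every market if and only if $\Delta$ is a nonnegative function of $t$ alone.

If $\Delta(\cdot,t)$ is nonconstant for some $t$, then one top-1 market has $\E[\hG]<0<\GTE$ and another has $\GTE<0<\E[\hG]$. All these counterexamples have unique solutions.
\end{theorem}

In their field study, \citet{zhu} report a negative interleaving estimate for a change that other evidence favored. Under the hypotheses of Theorem~\ref{thm:order}, the expected estimate cannot be negative. Their change, however, altered the dependence of the score on the state. Their feedback loop differs somewhat from the present one, but Theorem~\ref{thm:ci} shows that in our model every such change can produce a reversal. Table~\ref{tab} collects the conclusions.

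\begin{table}[ht]
\centering\small
\caption{Directions of bias that hold in every market, for sorting rules and shared regular pacing. The naive ranking entry concerns boosts.}\label{tab}
\begin{tabular}{p{3.9cm}p{5.2cm}p{5.2cm}}
\toprule
&Naive design&Counterfactual interleaving\\
\midrule
Performance, $e^T\ge e^C$&$0\le\E[\hG]\le\GTE$&$0\le\E[\hG]\le\GTE$\\
Ranking algorithm&overestimates iff the allowance is nondecreasing in $s$ and $t$&underestimates iff $\psi^T-\psi^C=c(t)\ge0$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Correcting the Interference}

We return to \eqref{eq:ci}, now without Assumptions~\ref{a:mono}--\ref{a:gain}. Suppose the platform has a measurable approximation $A(t)\in\mathbb R^{N\times N}$ of the Jacobian $\partial_sF^z$, fixed before the assignment is drawn. It might come from replaying earlier requests through the ranker. For each seller $i$, put $q^i_i\equiv0$ and solve
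\[
\dot q^i_j=-\sum_{k\ne i}q^i_kA_{kj},\qquad q^i_j(H)=1\qquad(j\ne i).
\]
Define
\begin{equation}\label{eq:debias}
g_i(t)=\sum_{k\ne i}q^i_k(t)A_{ki}(t),\qquad
\hG_A=\frac1N\sum_iW_i\Big(S_i^Z(H)+\int_0^Hg_i(t)S_i^Z(t)\,dt\Big).
\end{equation}
The weight $g_i(t)$ is the linearized effect of seller $i$'s state at time $t$ on the final total of all other sellers. Let $\|\cdot\|$ denote the largest absolute column sum of a matrix. We measure the size of the treatment by
\[
d_i=F_i^T-F_i^C,\qquad B=\frac1N\sum_i\E\int_0^H\big|d_i(t,S^Z(t))\big|\,dt .
\]

\begin{theorem}\label{thm:debias}
Let $F^C,F^T$ be $C^1$ in $s$ and locally Lipschitz in $s$ uniformly in $t$. Suppose that for all $z$ and $t$, and all $s$ in the convex hull of $\{S^{z'}(t):z'\in\{0,1\}^N\}$,
\[
F_i^z(t,s)\le\bar F,\qquad \|\partial_sF^z(t,s)\|\le L,\qquad\|A(t)\|\le L,\qquad\|\partial_sF^z(t,s)-A(t)\|\le\eta .
\]
Then, under \eqref{eq:ci},
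\[
\big|\E[\hG_A]-\GTE\big|\le3\eta He^{LH}B,\qquad
\mathrm{Var}(\hG_A)\le\frac{4\bar F^2H^2e^{4LH}}{Np(1-p)} .
\]
If Assumptions~\ref{a:mono} and~\ref{a:unif} also hold, the absolute bias is at most $3\eta He^{2LH}\,\GTE$.
\end{theorem}

When $\eta=0$, the estimator is exactly unbiased for every $N$ and $p$. For a fixed nonlinear market, let $F^T=F^C+\varepsilon\Phi$, where $F^C$ and $\Phi$ are bounded and have bounded first and second derivatives in $s$. If $A$ is the Jacobian along the control trajectory, then $\eta$ and $B$ are both $O(\varepsilon)$, so the bias is $O(\varepsilon^2)$. The treatment may help some sellers and hurt others.

\section{Results for Two Symmetric Markets}\label{sec:examples}

\textbf{A market with permanent ties.} Take a top-1 rule with a large common offset, $\psi^E(s,t)=-s$, $e^C=1$ and $e^T=1+\varepsilon$. Sharing exposure in proportion to $1/e_i^{E_i}$ gives the solution
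\[
S_i^z(t)=t\Big/\sum_j\big(1/e_j^{E_j}\big),
\]
which is unique by Proposition~\ref{prop:unique}(b). Thus $\GTE=\varepsilon H/N$, and \eqref{eq:ht} gives $\E[\hG]/\GTE\to1/N$ as $\varepsilon\to0$. Treated and control sellers have identical scores at all times. The diagnostic of \citet{zhu}, which compares these scores, therefore detects nothing, although most of the effect is missed when $N$ is large.

The rule $\mathbb I\{f_i\ge0\}$ need not have an ordinary solution here. For $N=2$ and $z=(1,0)$, the difference $S_1-S_2$ decreases when positive and increases when negative, so it must remain zero. Yet at zero the rule prescribes the derivative $\varepsilon$.

\textbf{A logit market.} Take $x_i=\exp(b_i)/\sum_j\exp(b_j)$, $\psi^E=-\kappa_0s$, $e^C=N$ and $e^T=N(1+\varepsilon)$. Then $\GTE=\varepsilon H$, and the control Jacobian is $A=-\kappa_0(I-\one\one^\top/N)$. Linearizing gives
\[
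\lim_{\varepsilon\to0}\frac{\E[\hG]}{\GTE}=\frac1N+\Big(1-\frac1N\Big)\frac{1-e^{-\kappa_0H}}{\kappa_0H}.
\]
For large $N$ and $\kappa_0H=10$, this is about one tenth. The weights in \eqref{eq:debias} are $g_i(t)=\kappa_0(1-1/N)e^{-\kappa_0(H-t)/N}$. With them, $\E[\hG_A]/\GTE\to1$ as $\varepsilon\to0$, for every $N$.

\section{Conclusion}\label{sec:conclusion}

For uniformly beneficial treatments and Lipschitz dynamics, the gain of the pacing loop gives a sharp bound on the part of the effect that interleaving misses. For ranking changes under sorting rules and shared regular pacing, the pacing functions determine whether the usual direction of bias is guaranteed. Our correction needs smooth dynamics and an approximate Jacobian. Learning that Jacobian from the experiment itself, and extending the bounds to random requests and position conflicts, remain open.

\appendix
\section{Proofs}\label{app}

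\begin{proof}[Proof of Theorem~\ref{thm:order}]
Let $F^{z,n}(t,s)$ be the average of $F^z(t,\cdot)$ over the cube $s+[0,1/n]^N$. This field is nonnegative, bounded uniformly in $n$, and Lipschitz in $s$ with some constant $L_n$. Its $i$-th coordinate is nondecreasing in $s_j$ for $j\ne i$, and $F^{z,n}\le F^{z',n}$ for $z\le z'$. Let $S^{z,n}$ be its unique solution.

Fix $z\le z'$ and write $S=S^{z,n}$, $S'=S^{z',n}$. When $S_i>S_i'$, the vectors $S$ and $S\vee S'$ agree in coordinate $i$, so
\[
F_i^{z,n}(t,S)\le F_i^{z',n}(t,S\vee S')\le F_i^{z',n}(t,S')+L_n\|(S-S')^+\|_1 .
\]
Hence $\frac d{dt}\|(S-S')^+\|_1\le NL_n\|(S-S')^+\|_1$ almost everywhere. Gronwall's inequality gives $S\le S'$.

The paths are uniformly Lipschitz and there are finitely many $z$. Along one subsequence, therefore, $S^{z,n}\to S^z$ uniformly and $\dot S^{z,n}\to\dot S^z$ weakly in $L^2$, for every $z$. The limits are ordered.

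Fix $\varepsilon>0$, and let $K_\varepsilon(t)$ be the inner intersection in \eqref{eq:fil} for $F^z$ and $S^z$. This set is closed and convex. For large $n$, the cube at $S^{z,n}(t)$ lies in $B_\varepsilon(S^z(t))$ for all $t$, so $\dot S^{z,n}(t)\in K_\varepsilon(t)$ almost everywhere. By Mazur's lemma, some convex combinations of these derivatives converge almost everywhere to $\dot S^z$. Thus $\dot S^z(t)\in K_\varepsilon(t)$ almost everywhere. Taking $\varepsilon=1,1/2,\dots$ shows that $S^z$ is a solution. This existence argument uses neither assumption.

Finally, each difference in \eqref{eq:ht} lies between $0$ and $S_i^{\one}(t)-S_i^{\zero}(t)$.
\end{proof}

The next two lemmas handle persistent ties. Fix $t$, $z$ and $c\in\mathbb R$. Put
\[
\tilde x_i(b)=x_i(t,b+cz_i\one),\qquad X(b)=\bigcap_{\varepsilon>0}\overline{\mathrm{co}}\,\{\tilde x(b''):\|b''-b\|_\infty<\varepsilon\}.
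\]

\begin{lemma}\label{lem:ties}
Let $x$ be a sorting rule, or a Lipschitz rule satisfying Assumption~\ref{a:mono}. Suppose $y\in X(b)$, $y'\in X(b')$ and $M=\max_i(b_i-b_i')>0$. Then some index $i$ attaining $M$ satisfies $y_i'\le y_i+L_xM$, where $L_x$ depends only on the rule.
\end{lemma}

\begin{proof}
For a Lipschitz rule, take any maximizer $i$. We have $b\le b'+M\one$ with equality in coordinate $i$. Hence $\tilde x_i(b)\ge\tilde x_i(b'+M\one)\ge\tilde x_i(b')-L_xM$.

For a sorting rule, choose a maximizer. Let $\mathcal J$ consist of all maximizers with the same score $u_i+b_i$ as the chosen one. They are also tied at $b'$. If $u_j+b_j'+cz_j<0$ for some $j\in\mathcal J$, then $y_j'=0$ and we are done. Otherwise, every member of $\mathcal J$ strictly clears its reserve at $b$.

Let $m$ sellers be strictly above $\mathcal J$ at $b'$, and put $\omega=w_{m+1}+\dots+w_{m+|\mathcal J|}$. Near $b'$, the total exposure of $\mathcal J$ is at most $\omega$. Consider a seller outside $\mathcal J$ that is weakly above $\mathcal J$ at $b$. If it is not a maximizer, it loses less than $M$ on passing to $b'$. If it is a maximizer, it is strictly above $\mathcal J$ and stays so. In both cases it is one of the $m$ sellers. Hence, near $b$, the total exposure of $\mathcal J$ is at least $\omega$.

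Both bounds pass to closed convex hulls. Thus $\sum_{\mathcal J}y_j'\le\omega\le\sum_{\mathcal J}y_j$, and some $j\in\mathcal J$ has $y_j'\le y_j$.
\end{proof}

\begin{lemma}\label{lem:max}
Let $b,b'$ be Lipschitz paths with $b(0)\le b'(0)$, and let $M(t)=\max_i(b_i(t)-b_i'(t))$. Suppose there is a constant $K$ such that, at almost every $t$ with $M(t)>0$, some maximizer has $\dot b_i-\dot b_i'\le KM$. Then $b\le b'$.
\end{lemma}

\begin{proof}
At almost every interior time, $M$ and all coordinates are differentiable. If $i$ is a maximizer at such a time, the nonnegative function $M-(b_i-b_i')$ vanishes there, so its derivative is zero. Thus $\frac d{dt}M^+\le KM^+$ almost everywhere, and Gronwall's inequality gives $M^+=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:unique}]
\textbf{Case (a).} The inclusion is an ordinary differential equation with a locally Lipschitz right side.

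\textbf{Case (b).} Let $S,S'$ be solutions, and put $b=\psi^C(S,t)$ and $b'=\psi^C(S',t)$. Almost everywhere, $\dot S_i=e_i^{E_i}y_i$ for some $y\in X(b)$, and so
\begin{equation}\label{eq:score}
\dot b_i=\partial_s\psi_i^C(S_i,t)\,e_i^{E_i}y_i+\partial_t\psi_i^C(S_i,t).
\end{equation}
The same holds for $b'$. Suppose $M>0$, and take the index $i$ from Lemma~\ref{lem:ties}. The states remain in a compact set, on which $\partial_s\psi_i^C$ is bounded away from zero and both first derivatives are Lipschitz. Hence $|S_i-S_i'|=O(M)$, and
\begin{equation}\label{eq:drift}
\dot b_i-\dot b_i'=|\partial_s\psi_i^C(S_i,t)|\,e_i^{E_i}(y_i'-y_i)+O(|S_i-S_i'|)\le KM,
\end{equation}
with $K$ independent of $t$. Lemma~\ref{lem:max} gives $b\le b'$. By symmetry $b=b'$, and so $S=S'$.

\textbf{Case (c).} Let $\bar S$ be the given solution, and let $S$ be a solution that agrees with it up to a time $\tau<H$. On some interval $(\tau,\tau+\varepsilon)$, all threshold functions along $\bar S$ have constant nonzero signs. Let $\mathcal W^C\subseteq\mathcal W^T$ be the sets selected there by the two rankings. The members of $\mathcal W^T$ are strictly above all other sellers and have positive T-scores. Moreover, either $|\mathcal W^T|=k$ or all other T-scores are negative.

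Every solution has $0\le\dot S_i\le e_i^{E_i}$. On this interval, therefore, $S_i\le\bar S_i$ if $i\in\mathcal W^{E_i}$, and $S_i\ge\bar S_i$ otherwise. A control seller in $\mathcal W^T\setminus\mathcal W^C$ has a negative C-score along $\bar S$, hence also along $S$. Its state is constant along both paths.

Consequently, replacing $\bar S$ by $S$ weakly raises the scores in $\mathcal W^T$ and weakly lowers all others. This preserves the strict inequalities that decide each seller's exposure in its own ranking. Thus $\dot S=\dot{\bar S}$ almost everywhere on the interval. The maximal interval of agreement is therefore $[0,H]$.
\end{proof}

Several constructions below use a top-1 rule and divide time into finitely many \emph{phases}. Sellers not mentioned in a phase have very negative offsets, so they are neither displayed nor ahead of a mentioned seller. Performances are zero unless specified. We use two operations, each of which fits into an arbitrarily short phase.
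\begin{itemize}
\item To \emph{load} a seller, give it a very large offset and choose its performance so that it gains a prescribed amount.
\item Suppose a seller is displayed when its state is below a fixed level, and not when it is above. A sufficiently large performance then \emph{tops it up}: its state becomes the larger of its initial state and that level.
\end{itemize}

\begin{proof}[Proof of Proposition~\ref{prop:universal}]
Take $\psi(s)=4^{-s/\varepsilon}$, and call seller $n+i$ the helper of $i$. Solutions are unique by Proposition~\ref{prop:unique}(b).

First, load each $i\le n$ with zero control performance so that $S_i=\varepsilon z_i$. In all later phases the performances are equal across groups.

Second, for each $i\le n$, give $i$ and its helper the offset $0$, and give only the helper a large performance. The helper is topped up to $\varepsilon z_i$. Its state never changes again.

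Third, run one phase for each $i\le n$ and each $\mathcal I\subseteq\{1,\dots,n\}$, starting with $\mathcal I=\emptyset$. Seller $i$ has the offset $-\psi(Y_i(\one_{\mathcal I}))$ and a large performance. The helpers of the members of $\mathcal I$ have the offset $-1/2$.

The phase with $\mathcal I=\emptyset$ raises $S_i$ to $Y_i(\zero)>\varepsilon$. In its later phases, the score of $i$ is therefore below $1/4$. The helper of $j\in\mathcal I$ has the score $1/2$ if $z_j=0$, and $-1/4$ if $z_j=1$. So $i$ is blocked unless $\one_{\mathcal I}\le(z_1,\dots,z_n)$, in which case it is topped up to $Y_i(\one_{\mathcal I})$. Its final state is the largest of these levels, which is $Y_i(z_1,\dots,z_n)$ by monotonicity.
\end{proof}

For the proofs of Theorems~\ref{thm:size} and~\ref{thm:debias}, fix $z$ and $i$. Put $S^+=S^{(1,z_{-i})}$, $S^-=S^{(0,z_{-i})}$ and $\delta=S^+-S^-$. Let $\tilde z$ be $z$ with coordinate $i$ flipped, and let $\one_i$ be the $i$-th unit vector. Suppressing $t$, we have
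\begin{align}
\dot\delta&=d_i(S^z)\one_i+F^{\tilde z}(S^+)-F^{\tilde z}(S^-),\label{eq:local}\\
\dot S^{\one}-\dot S^z&=\textstyle\sum_{j:z_j=0}d_j(S^z)\one_j+F^T(S^{\one})-F^T(S^z),\label{eq:up}\\
\dot S^z-\dot S^{\zero}&=\textstyle\sum_{j:z_j=1}d_j(S^z)\one_j+F^C(S^z)-F^C(S^{\zero}).\label{eq:down}
\end{align}
Identity \eqref{eq:local} holds for either value of $z_i$, since $S^z=S^+$ if $z_i=1$ and $S^z=S^-$ if $z_i=0$. The useful feature is that all three source terms are evaluated on the same path $S^z$.

\begin{proof}[Proof of Theorem~\ref{thm:size}]
The solutions are unique and ordered, by Proposition~\ref{prop:unique}(a) and Theorem~\ref{thm:order}. This gives the first inequality. Write $G(t)=\GTE(t)$ and
\[
\beta(t)=\frac1N\sum_i\E\big[d_i(t,S^Z(t))\big]\ge0 .
\]
By \eqref{eq:local} and \eqref{eq:kappa}, $\dot\delta_i\ge d_i(S^z)-\kappa\delta_i$. Averaging over $i$ and $Z$ and using \eqref{eq:ht}, we obtain
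\begin{equation}\label{eq:D}
\dot D\ge\beta-\kappa D .
\end{equation}
Next add \eqref{eq:up} and \eqref{eq:down}, sum the coordinates, apply \eqref{eq:gamma} twice, and average over $Z$. This gives $\dot G\le\beta+\gamma G$. Subtracting \eqref{eq:D} eliminates $\beta$:
\[
\frac d{dt}(G-D)\le\gamma\,(G-D)+(\kappa+\gamma)D .
\]
Since $G(0)=D(0)=0$, integration yields $G(H)\le\E[\widehat U]$.

By \eqref{eq:D}, the function $D(t)e^{\int_0^t\kappa}$ is nondecreasing. Hence $D(t)\le D(H)e^{\int_t^H\kappa}$, and
\[
\E[\widehat U]\le D(H)\Big(1+\int_0^H(\kappa+\gamma)\,e^{\int_t^H(\kappa+\gamma)}dt\Big)=e^\Lambda D(H).
\]

For sharpness, take the given $\kappa$ and $D$, and let $\beta$ be a bounded nonnegative version of $\dot D+\kappa D$. Fix $\theta\in[0,1]$ and a large $\rho$. Let $[\cdot]_0^1$ denote truncation to $[0,1]$, and define
\begin{gather*}
e_i^E=2\rho,\qquad\psi_1^C=-\frac{\kappa(t)(s-\rho t)}{2\rho},\qquad\psi_2^C=0,\qquad\psi_i^T=\psi_i^C+\frac{\beta(t)}\rho,\\
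x_1=\big[\tfrac12+b_1\big]_0^1,\qquad x_2=\big[\tfrac12+\theta(b_2-b_1)\big]_0^1 .
\end{gather*}
Assumptions~\ref{a:mono} and~\ref{a:unif} hold. Put $\xi=s_1-\rho t$. For large $\rho$, the truncation is inactive when $0\le\xi\le2D(t)$, and there
\[
F_1^z=\rho-\kappa\xi+2\beta z_1,\qquad F_2^z=\rho+\theta\kappa\xi .
\]
The solution is
\[
S_1^z(t)=\rho t+2z_1D(t),\qquad S_2^z(t)=\rho t+2\theta z_1\int_0^t\kappa D .
\]
Assumption~\ref{a:gain} therefore holds with $\gamma=0$. We have $\E[\hG(t)]=D(t)$ and $\GTE=D(H)+\theta\int_0^H\kappa D$, which covers the stated interval.

Finally, take $\theta=1$. Let $\beta$ be the indicator of $[0,H/2]$, and let $\kappa$ be $2\Lambda/H$ times the indicator of $(H/2,H]$. Define $D$ by $\dot D=\beta-\kappa D$. Then $\GTE=H/2$ and $D(H)=e^{-\Lambda}H/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:naive}]
\textbf{Part (a).} Let $z_j=0$, and let $z'$ be obtained from $z$ by treating $j$. Write $S,S'$ for the two solutions and $b,b'$ for their paced scores. We show that $b\le b'$. This holds at time zero, because a boost has $\psi_j^T\ge\psi_j^C$.

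Suppose $M=\max_i(b_i-b_i')>0$, and take the index $i$ from Lemma~\ref{lem:ties} with $c=0$. If $i\ne j$, seller $i$ has the same pacing function in both systems. The calculation \eqref{eq:drift}, applied to that function, gives $\dot b_i-\dot b_i'\le KM$.

If $i=j$, then $\psi_j^C(S_j',t)\le b_j'<\psi_j^C(S_j,t)$. So there is $\sigma\in(S_j,S_j']$ with $\psi_j^C(\sigma,t)=b_j'$. It satisfies $\sigma-S_j=O(M)$ and $S_j'=\sigma+a_j(\sigma,t)$. The allowance is $C^1$ by the implicit function theorem. Differentiating \eqref{eq:allow} at $(\sigma,t)$ gives
\begin{align*}
\partial_s\psi_j^T(S_j',t)&=\frac{\partial_s\psi_j^C(\sigma,t)}{1+\partial_sa_j}\ge\partial_s\psi_j^C(\sigma,t),\\
\partial_t\psi_j^T(S_j',t)&=\partial_t\psi_j^C(\sigma,t)-\partial_s\psi_j^T(S_j',t)\,\partial_ta_j\ge\partial_t\psi_j^C(\sigma,t).
\end{align*}
Therefore
\[
\dot b_j'\ge\partial_s\psi_j^C(\sigma,t)\,e_jy_j'+\partial_t\psi_j^C(\sigma,t).
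\]
Subtracting this from \eqref{eq:score} gives the bound in \eqref{eq:drift}, with $\sigma$ in place of $S_j'$.

Lemma~\ref{lem:max} now yields $b\le b'$. For $i\ne j$, this means $S_i'\le S_i$. Changing one assignment at a time, we obtain $S_i^{(1,z_{-i})}\ge S_i^{\one}$ and $S_i^{(0,z_{-i})}\le S_i^{\zero}$. The claim follows from \eqref{eq:ht}.

\textbf{Part (b).} By continuity, there are $s_1\le s_2$, a time $t_2\in(0,H)$, a nondegenerate closed interval $J\subset(0,t_2)$, and a number $a_*$ such that
\[
a(s_1,t)\ge a_*>a(s_2,t_2)\qquad(t\in J).
\]
Within $J$, give each of two sellers a separate phase with the offset $-\psi^C(s_1,t)$ and a large performance. A control seller ends at $s_1$. A treated seller ends at $s_1+a_*$ or higher. Then load each seller by $s_2-s_1$ before time $t_2$.

At time $t_2$, each state depends only on the seller's own assignment. A control seller is at $s_2$, and a treated seller is strictly beyond $s_2+a(s_2,t_2)$. The paced scores are thus $\psi^C(s_2,t_2)-m_iz_i$, for some $m_1,m_2>0$.

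Now give both sellers large offsets with $\max(0,m_1-m_2)<u_1-u_2<m_1$. Seller 2 leads strictly if $z=(1,0)$, and seller 1 leads strictly otherwise. Give both unit performance for a time $\varepsilon$ short enough that these orders persist. This phase adds $\varepsilon-\varepsilon z_1(1-z_2)$ to $S_1$ and $\varepsilon z_1(1-z_2)$ to $S_2$.

The earlier phases contribute equally to $\GTE$ and $\E[\hG]$. The last contributes zero to $\GTE$, and $\frac12[-\varepsilon(1-p)-\varepsilon p]=-\varepsilon/2$ to $\E[\hG]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ci}]
If $\Delta=c(t)\ge0$, apply Theorem~\ref{thm:order} and Proposition~\ref{prop:unique}(b). In the constructions for the remaining cases, every comparison that affects an outcome is strict, so the solutions are unique.

\textbf{Step 1: switches.} Suppose $\Delta(s,t_0)<\Delta(s',t_0)$. By continuity we may take $t_0\in(0,H)$. Load sellers $k$ and $l$ to $s$ and $s'$ before $t_0$. Choose large offsets such that
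\[
\psi^C(s',t_0)-\psi^C(s,t_0)<u_k-u_l<\psi^T(s',t_0)-\psi^T(s,t_0).
\]
Then $k$ leads Ranking C and $l$ leads Ranking T. This persists while the time and the states move by at most some $\varepsilon_0\in(0,H-t_0)$.

Take $\varepsilon\in(0,\varepsilon_0]$ and any phase inside $[t_0,t_0+\varepsilon_0]$. If only $k$ has positive performance, with integral $\varepsilon$, it gains $\varepsilon(1-z_k)$. Call this a \emph{down switch}. If only $l$ has such a performance, it gains $\varepsilon z_l$. Call this an \emph{up switch}. Any finite number of switches, on distinct sellers, fit into this window.

If instead $\Delta$ depends only on $t$ and is negative at some $t_0\in(0,H)$, a down switch still exists. Give a single seller an offset that makes its C-score positive and its T-score negative.

\textbf{Step 2: a spillover.} Run one switch, and let $j$ be the switched seller. Its state takes two values, according to $z_j$. After time $t_0+\varepsilon_0$, let a new seller $m$ compete with $j$, both with large offsets. Since $\psi^C$ is strictly decreasing, an open interval of values of $u_m-u_j$ makes $m$ lead Ranking C exactly when the state of $j$ is high. Choose a value in this interval that creates no tie in Ranking T.

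Give only $m$ unit performance, for a time $\varepsilon'$ short enough that all orders persist. Its outcome is $\varepsilon'\chi(z_j,z_m)$ with $\chi\in\{0,1\}$. Every other outcome depends only on the seller's own assignment. By \eqref{eq:ht},
\[
\nu:=N\big(\GTE-\E[\hG]\big)=\varepsilon'\Big[p\big(\chi(1,0)-\chi(0,0)\big)+(1-p)\big(\chi(1,1)-\chi(0,1)\big)\Big].
\]
A higher state of $j$ strictly helps $m$ in Ranking C and weakly helps it in Ranking T. Hence $\nu\le-p\varepsilon'$ for a down switch, and $\nu\ge p\varepsilon'$ for an up switch. The down switch proves necessity.

\textbf{Step 3: sign errors.} If $\Delta$ depends on $s$, both switches are available. An additional switch on new sellers adds the same amount, $-\varepsilon$ or $\varepsilon$, to the totals $N\cdot\GTE$ and $N\,\E[\hG]$. With finitely many additional switches, we can make $N\,\E[\hG]=-\nu/2$. Then $N\cdot\GTE=\nu/2$. Step 2 provides either sign of $\nu$.
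\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:debias}]
Let $v$ solve $\dot v=-A^\top v$ with $v(H)=\one$. Since $\|A\|\le L$, Gronwall's inequality gives
\[
\|v(t)\|_\infty,\ \|q^i(t)\|_\infty\le e^{L(H-t)},\qquad|g_i(t)|\le Le^{L(H-t)} .
\]
Fix $z$ and $i$, and put $B_i=\int_0^H|d_i(t,S^z)|\,dt$. Integrating the Jacobian along the segment from $S^-$ to $S^+$ in \eqref{eq:local}, we get
\begin{equation}\label{eq:lin}
\dot\delta=A\delta+d_i(S^z)\one_i+\zeta,\qquad\|\zeta\|_1\le\eta\|\delta\|_1,\qquad\|\delta(t)\|_1\le e^{Lt}B_i .
\end{equation}
The last bound uses $\|\partial_sF^{\tilde z}\|\le L$ and Gronwall's inequality. The equations for $v$ and $q^i$, together with $q_i^i=0$, give
\[
\frac d{dt}(v\cdot\delta)=v_id_i(S^z)+v\cdot\zeta,\qquad
\frac d{dt}(q^i\cdot\delta)=g_i\delta_i+q^i\cdot\zeta .
\]
Integrate and subtract. Since $\delta(0)=\zero$ and $v(H)-q^i(H)=\one_i$,
\begin{equation}\label{eq:own}
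\Big|\delta_i(H)+\int_0^Hg_i\delta_i\,dt-\int_0^Hv_id_i(S^z)\,dt\Big|\le2\eta He^{LH}B_i .
\end{equation}
Linearize \eqref{eq:up} and \eqref{eq:down} in the same way, pair each with $v$, and add. This yields
\begin{equation}\label{eq:all}
\Big|N\cdot\GTE-\sum_i\int_0^Hv_id_i(S^z)\,dt\Big|\le\eta He^{LH}\sum_iB_i .
\end{equation}
The weights $g_i$ do not depend on $Z$. As in \eqref{eq:ht}, $\E[\hG_A]$ is therefore the average of $\delta_i(H)+\int_0^H g_i\delta_i\,dt$ over $i$ and $Z$. Averaging \eqref{eq:own} and \eqref{eq:all} proves the bias bound.

Under Assumptions~\ref{a:mono} and~\ref{a:unif}, we have $\delta\ge\zero$ and $d_i\ge0$, and the off-diagonal entries of the Jacobian are nonnegative. So \eqref{eq:local} gives $\dot\delta_i\ge d_i(S^z)-L\delta_i$, whence $\delta_i(H)\ge e^{-LH}B_i$. Thus $B\le e^{LH}D(H)\le e^{LH}\GTE$, which proves the relative bound.

For the variance, we use the Efron--Stein inequality \citep[Theorem 3.1]{blm}. For independent Bernoulli$(p)$ variables, it reads
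\[
\mathrm{Var}\,h(Z)\le p(1-p)\sum_j\E\big[(h(1,Z_{-j})-h(0,Z_{-j}))^2\big].
\]
Let $\varphi_i$ be the term that multiplies $W_i$ in \eqref{eq:debias}. Since $1+\int_0^HLe^{L(H-t)}dt=e^{LH}$, we have $|\varphi_i|\le\bar FHe^{LH}$. By \eqref{eq:lin} and $B_j\le\bar FH$, flipping $z_j$ changes the vector $\varphi$ by at most $\bar FHe^{2LH}$ in $\ell_1$ norm. The flip changes $W_j$ by $1/(p(1-p))$, and this number also bounds every $|W_i|$. So $\hG_A$ changes by at most $2\bar FHe^{2LH}/(Np(1-p))$. Substituting this into the Efron--Stein inequality gives the variance bound.
\end{proof}

\end{document}
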